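# The Price of Uniformity: Tight Exponents for Approximating Gaussian Processes at All Length-Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a fixed approximation of a Gaussian process must be if it is to serve every choice of length-scales whose effective dimension is at most $s$. For one choice, about $s$ inducing inputs suffice. For all choices at once, in input dimension $d$, the worst-case number of inducing inputs or basis functions is $s^{\alpha_d}$ up to logarithmic factors. The exponents obey an explicit recursion, begin $1,\frac32,\frac85,\frac74,\frac{55}{31}$, and equal $2-1/d$ when $d$ is a power of two. For sparse spectrum approximations that reweight a fixed set of frequencies, the answer is $s^{d+2}$. The upper bounds hold for arbitrary data. The lower bounds use only length-scales at which the data form tight, well-separated clusters.

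## 1 Introduction

Exact regression with a Gaussian process (GP) [2] takes time cubic in the number $n$ of observations, so the Gram matrix is usually replaced by one of low rank. When the kernel parameters are known, the rank needed is governed by the effective dimension $s$ of that matrix. Leverage score sampling finds a good approximation with $O(s\log s)$ inducing inputs [3] or frequencies [4].

Training, however, visits many parameter values. Hoang, Hoang, Pham and Woodruff [1] pointed out that leverage score guarantees are tied to one value, and they sought a guarantee over the whole parameter space. Their polylogarithmic sample bound assumes that the inputs form $O(\log n)$ tight, well-separated clusters. The natural improvement would drop that assumption and give one approximation, valid for all length-scales, with size close to the effective dimension.

We show that in fixed dimension the assumption can be dropped, but near-linear size is impossible once there are two length-scales. Our contributions are:

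**1.** Matching lower and upper bounds of order $s^{\alpha_d}$ for a fixed basis and for a fixed set of inducing inputs (Theorem 2). The exponent comes from an extremal problem on coordinatewise minima, which we solve up to a constant factor in every dimension (Theorem 1).

**2.** Matching bounds of order $s^{d+2}$ for a fixed set of reweighted frequencies (Theorem 3).

**3.** Uniform guarantees for prediction and model evidence, and a lower bound on any summary of the labels that supports prediction at all length-scales (Theorem 4).

Here "matching" means up to factors polylogarithmic in $n$ and the inverse accuracy, with $d$ fixed. Section 4 explains which features of the problem the lower bounds depend on.

## 2 Related Work

We recall GP regression (Section 2.1), its sparse spectrum approximation (Section 2.2), and earlier parameter-independent approximations (Section 2.3).

### 2.1 Gaussian Processes and Effective Dimension

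Let $x_1,\dots,x_n\in\mathbb R^d$ be the inputs, with repetitions allowed, and let $y\in\mathbb R^n$ be the labels. For $\Theta=\mathrm{diag}[\theta_1^2,\dots,\theta_d^2]$ with all $\theta_j>0$, the Gaussian kernel is
$$k_\Theta(x,x')=\exp\big(-\tfrac12(x-x')^\top\Theta^{-1}(x-x')\big).$$
We write $K=K_\Theta$ for its Gram matrix and $\mathcal H_\Theta$ for its reproducing kernel Hilbert space. With noise variance $\sigma^2$ and $Q=K+\sigma^2I$, the posterior at the inputs and the negative log likelihood are
$$\mathbf N\big(y-\sigma^2Q^{-1}y,\ \sigma^2I-\sigma^4Q^{-1}\big),\qquad \ell(\Theta)=\tfrac12\log|Q|+\tfrac12y^\top Q^{-1}y. \tag{1}$$

Fix a tolerance $\lambda\in(0,\frac12]$ and define
$$s_\lambda(\Theta)=\mathrm{tr}\,K_\Theta(K_\Theta+\lambda I)^{-1},\qquad \mathcal P_s=\{\Theta: s_\lambda(\Theta)\le s\}.$$
Some cap on the effective dimension $s_\lambda$ is needed, since for distinct inputs $K_\Theta\to I$ as $\Theta\to0$. For a single $\Theta\in\mathcal P_s$, $O(s\log s)$ inducing inputs give spectral error $\lambda$ [3].

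### 2.2 Sparse Spectrum Gaussian Processes

Sparse spectrum methods [5, 6] start from Bochner's identity
$$k_\Theta(x,x')=\mathbb E\cos\big(\omega^\top(x-x')\big),\qquad \omega\sim\mathbf N(0,\Theta^{-1}). \tag{2}$$
In [1], vectors $\epsilon_1,\dots,\epsilon_p$ are drawn once, and (2) is replaced by an average over the frequencies $\Theta^{-1/2}\epsilon_i$.

Rescaling alone cannot be uniformly accurate, because a finite cosine sum is almost periodic (a classical obstruction, cf. [12]). Put $n/2$ inputs at each of two locations and let $\Theta=\theta^2I$. By Dirichlet's approximation theorem, all $p$ cosines tend to $1$ along some sequence $\theta\to0$, so the spectral error tends to $n/2$.

The estimator analysed in the appendix of [1] avoids this by setting cross-cluster entries to zero. Its cluster conditions are expressed in units of $\Theta$, and its concentration argument treats one $\Theta$ at a time. Our bounds measure the cost of the clusters changing as $\Theta$ varies.

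### 2.3 Parameter-Independent Approximations

Several methods fix their features before training. Variational Fourier features [11] and the tensor method of Khan and Saibaba [9] fix a basis. Kressner, Latz, Massei and Ullmann [8] greedily select one set of inducing inputs. Kressner and Lam [10] fix a random sketch but let the resulting basis vary.

The closest upper bounds are those of Shustin and Avron [7]. They reweight fixed Gauss–Legendre frequencies and prove uniform guarantees for a bounded domain and a bounded parameter set, with sizes that depend on those sets. We know of no earlier bound in terms of $s$ for unbounded parameter sets, and no earlier lower bound that separates uniform from pointwise approximation by a power of $s$.

## 3 Tight Bounds for Parameter-Uniform Approximation

We first give the size bounds (Section 3.1) and then their consequences for inference (Section 3.2). Constants in $O_d$, $\Omega_d$ and $\asymp_d$ depend only on $d$.

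### 3.1 The Size of a Uniform Approximation

#### 3.1.1 Approximation Schemes and Spectral Loss

**Definition 1.** We consider three schemes of size $m$. The objects $\Phi$, $Z$ and $\mathcal F$ may depend on the inputs in any way, but not on $\Theta$.

- **Fixed basis.** $K'_\Theta=\Phi H_\Theta\Phi^\top$, where $\Phi\in\mathbb R^{n\times m}$ and $H_\Theta$ is arbitrary.
- **Fixed inducing inputs.** $K'_\Theta=K_{XZ}K_{ZZ}^{-1}K_{ZX}$, computed with $k_\Theta$, where $X$ denotes the inputs and $Z\subset\mathbb R^d$ has $m$ points.
- **Fixed frequencies.** $(K'_\Theta)_{uv}=\sum_{\omega\in\mathcal F}w_\omega(\Theta)\cos(\omega^\top(x_u-x_v))$, where $\mathcal F\subset\mathbb R^d$ has $m$ points and $w_\omega(\Theta)\ge0$.

A scheme is *$\xi$-accurate on $\mathcal P_s$* if $\|K_\Theta-K'_\Theta\|_2\le\xi$ for all $\Theta\in\mathcal P_s$. This is the spectral closeness of [1], required uniformly.

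#### 3.1.2 An Extremal Problem for Meets

Let $a\wedge b$ and $a\vee b$ denote the coordinatewise minimum (the *meet*) and maximum. For a finite set $M\subset\mathbb N^d$, put
$$M\wedge b=\{a\wedge b:a\in M\},\qquad \mu(M)=\max_{b\in M}|M\wedge b|,\qquad f_d(n)=\min_{|M|=n}\mu(M).$$
Think of $a_j$ as the resolution at which the $j$-th coordinate of a point becomes visible. Then $|M\wedge b|$ is roughly the number of clusters seen at resolution $b$.

Define
$$\alpha_1=1,\qquad \alpha_d=1+\max_{1\le i<d}\frac{\alpha_i\,\alpha_{d-i}}{\alpha_i+\alpha_{d-i}}. \tag{3}$$

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\alpha_d$ | $1$ | $3/2$ | $8/5$ | $7/4$ | $55/31$ | $47/26$ |

**Theorem 1.** *For every $d$, we have $f_d(n)\asymp_d n^{1/\alpha_d}$. Moreover $2-2/d<\alpha_d\le 2-1/d$, with equality on the right exactly when $d$ is a power of two.*

**Proof Sketch.** For the construction, split the coordinates into two groups, take a product of extremal sets, and place copies of it along an antidiagonal. Conversely, a theorem of Bárány and Lehel [15] puts a constant fraction of $M$ below $b\vee b'$ for two points $b,b'\in M$. This fraction forms a bipartite graph with at most $\mu(M)$ vertices on each side. Induction along paths of length two then produces many meets with a single point. See Appendix A.

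The total number of pairwise meets was studied by Daykin, Kleitman and West [13]. Rey [14] recently found the sharp exponent $d/(d-1)$ for that count on antichains, also by splitting the coordinates and slicing. Theorem 1 concerns meets with one point, in arbitrary sets.

#### 3.1.3 Main Results

**Theorem 2 (bases and inducing inputs).**

*(a) For every $s\ge s_0(d)$ there is a dataset of $n\asymp_d s^{\alpha_d}$ points with the following property. A fixed basis that is $\lambda$-accurate on $\mathcal P_s$ has size at least $n/2$, and a fixed inducing set that is $\lambda$-accurate on $\mathcal P_s$ has size at least $n$.*

*(b) For every dataset, $s\ge1$ and $\xi\in(0,\frac12]$, there are a fixed basis and a fixed inducing set of size $O_d(s^{\alpha_d}\log^{3d}(n/\xi))$ that are $\xi$-accurate on $\mathcal P_s$. The basis can consist of sines and cosines, with $H_\Theta\succeq0$. The inducing inputs can be data points.*

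**Proof Sketch.** In the plane, the hard dataset is a union of $h$ grids, each with $h\times h$ points. From one grid to the next, the horizontal scale shrinks and the vertical scale grows. At the length-scales that just resolve one grid, each of the others collapses to a row or a column. The kernel therefore sees $O(h^2)$ clusters, yet each of the $h^3$ points is isolated at some such length-scales. Theorem 1 supplies the analogous set in every dimension (Appendix B).

For (b), the effective dimension controls the number of occupied cells in a dyadic grid adapted to $\Theta$. Theorem 1 bounds the dimension spanned by the cell indicators of all these grids together. Multiplying by polynomials of logarithmic degree gives one space that serves every $\Theta\in\mathcal P_s$ (Appendix C).

**Corollary 1.** *For every dataset and $\xi\in(0,\frac12]$, the distinct inputs have an ordering such that, for every $\Theta$, a prefix of length $O_d(s_\lambda(\Theta)^{\alpha_d}\log^{3d}(n/\xi))$ is an inducing set with error at most $\xi$.*

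*Proof.* Concatenate the sets of Theorem 2(b) for $s=1,2,4,\dots$. Adding inducing inputs never increases the error, and $s_\lambda(\Theta)\ge2/3$ always. ∎

The trigonometric basis in Theorem 2 has correlated amplitudes. A sparse spectrum GP has independent amplitudes, and this restriction changes the exponent.

**Theorem 3 (frequencies).**

*(a) For every $s\ge10d^2$ there is a dataset of $O_d(s^3)$ points at no more than $s$ locations, so that $\mathcal P_s$ is the entire parameter space, on which $\lambda$-accuracy requires $\Omega_d(s^{d+2})$ fixed frequencies.*

*(b) For every dataset, $s\ge1$ and $\xi\in(0,\frac12]$, some set of $O_d(s^{d+2}\log^{2d}(n/\xi))$ fixed frequencies is $\xi$-accurate on $\mathcal P_s$.*

**Proof Sketch.** Up to logarithms, each coordinate has at most $s$ scales at which the kernel changes, which gives $s^d$ regimes. A quadrature rule with about $s^2$ nodes serves each regime. In the hard dataset, every regime needs $\Omega_d(s^2)$ frequencies of its own. Thus the factor $s^2$ is already present at a single $\Theta$, and $s^d$ is the cost of uniformity. See Appendix D.

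### 3.2 Consequences for Prediction and Model Evidence

**Theorem 4.**

*(a) Take any scheme from Theorem 2(b) or 3(b), and define $\ell'$ by (1) with $K'$ in place of $K$. For all $\Theta\in\mathcal P_s$, all $y$ and all $\sigma>0$,*
$$|\ell(\Theta)-\ell'(\Theta)|\le\Delta:=\frac\xi2\Big(\frac n{\sigma^2}+\frac{\|y\|^2}{\sigma^4}\Big).$$
*The posterior means in (1) differ by at most $\xi\|y\|/\sigma^2$ in Euclidean norm, and the covariances by at most $\xi$ in spectral norm. Any minimizer of $\ell'$ on $\mathcal P_s$ minimizes $\ell$ there to within $2\Delta$.*

*(b) Take the dataset of Theorem 2(a) and $\sigma^2\in[\lambda,1]$. Suppose that an $m$-bit summary of $y\in\{\pm1\}^n$ determines the posterior mean at every input to within $1/4$, for every $\Theta\in\mathcal P_s$. Then $m\ge n=\Omega_d(s^{\alpha_d})$.*

*Proof.* In (a), $K'\succeq0$. Put $Q'=K'+\sigma^2I$. Weyl's inequality gives $\big|\log|Q|-\log|Q'|\big|\le n\xi/\sigma^2$. The identity $Q^{-1}-Q'^{-1}=Q^{-1}(K'-K)Q'^{-1}$ gives $\|Q^{-1}-Q'^{-1}\|_2\le\xi/\sigma^4$. Substitute both into (1). Part (b) is Lemma 7 in Appendix B. ∎

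The sizes depend only polylogarithmically on $1/\xi$, so making $\Delta$ small is cheap.

## 4 Scope of the Lower Bounds

**Two length-scales are needed.** If $\Theta=\theta^2I$, the grids of Appendix C are nested, and the space $W$ there has dimension $O_d(s)$. The proof of Theorem 2(b) then gives size $O_d(s\log^d(n/\xi))$.

**In fixed dimension, a wide range is needed.** If each $\theta_j$ is confined to an interval with endpoint ratio $\rho$, at most $(2+\log_2\rho)^d$ grids occur. The same proof gives size $O_d(s\log^d(2\rho)\log^d(n/\xi))$. A polynomial gap therefore requires $\log\rho$ to be a power of $s$, as it is in our examples.

**In growing dimension, a polynomial range suffices.** The next example, proved in Appendix B, resembles the constant-weight constructions for projected frequency estimation in [20].

**Proposition 1.** *Let the inputs be the $n=\binom dr$ binary vectors with $r$ ones, and let $s=2^r+1$. A fixed basis that is $\lambda$-accurate on $\mathcal P_s$ has size at least $n/2$. This remains true if every $\theta_j$ is restricted to $[1/L,L]$, where $L=8n\sqrt{d/\lambda}$.*

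For $d\ge r^2$ this is $d^{\Omega(\log s)}$. So the exponents below two do not persist when $d$ grows with $s$.

**Adaptive features.** A method that rebuilds its features from the inputs at each $\Theta$, such as the cluster-masked estimator of [1], falls outside Definition 1. Theorem 4(b) still applies to it: on our dataset it must retain every label.

## 5 Conclusion

In fixed dimension, one approximation of size polynomial in the effective dimension serves all length-scales, with no condition on the data. The best exponent is $\alpha_d$ for bases and inducing inputs, and $d+2$ for reweighted frequencies. We have bounded sizes only, and have not optimized logarithmic factors or the time needed to form $K'_\Theta$. Whether Proposition 1 has a matching upper bound remains open.

## A Intermediate Results for Theorem 1

We use repeatedly that $M'\subseteq M$ implies $\mu(M')\le\mu(M)$.

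**Lemma 1.** *For $1\le i<d$ and integers $n,h\ge1$, we have $f_d(n)\le n/h+f_i(h)f_{d-i}(h)$.*

*Proof.* Take $h$-point sets $A\subset\mathbb N^i$ and $B\subset\mathbb N^{d-i}$ attaining $f_i(h)$ and $f_{d-i}(h)$. Let the integer $C$ exceed all their coordinates, let $T=\lceil n/h^2\rceil$, and put
$$M=\bigcup_{t=1}^T\big(A+tC\mathbf 1\big)\times\big(B+(T-t)C\mathbf 1\big).$$
Fix $(a,b)$ in block $t$. It has at most $f_i(h)f_{d-i}(h)$ distinct meets with its own block. Its meet with $(a',b')$ is $(a',b)$ if that point lies in an earlier block, and $(a,b')$ if it lies in a later one. Each other block thus contributes at most $h$ meets, and $(T-1)h\le n/h$. Since $|M|\ge n$, any $n$-point subset of $M$ proves the bound. ∎

The next lemma is due to Bárány and Lehel [15]. We include a short proof.

**Lemma 2.** *There is $\varepsilon_d>0$ such that every nonempty finite $M\subset\mathbb N^d$ contains $b,b'$ with $|\{a\in M:a\le b\vee b'\}|\ge\varepsilon_d|M|$.*

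*Proof.* Apply the Erdős–Szekeres monotone subsequence theorem once per coordinate. This gives $r=r(d)\ge3$ such that any $r$ points include three, one of which lies weakly between the other two in every coordinate.

Let $n=|M|$. If $n<r$, any $b=b'$ works. Otherwise, double counting gives at least $\binom n3/\binom r3$ such triples. Some pair is therefore the outer pair of at least $(n-2)/(3\binom r3)$ of them. Take $\varepsilon_d=1/(9\binom r3)$. ∎

**Lemma 3.** *Let $A\subset\mathbb N^i$ and $B\subset\mathbb N^{d-i}$ each have at most $m$ points. Let $\emptyset\ne E\subseteq A\times B$ and $h=\lceil|E|/(2m)\rceil$. Then $\mu(E)\ge f_i(h)f_{d-i}(h)$.*

*Proof.* Put $E_a=\{b:(a,b)\in E\}$. Call $(a,b)\in E$ *rich* if $|E_a\wedge b|\ge f_{d-i}(h)$.

For fixed $a$, at most $h-1$ pairs are not rich, since $h$ of them would give an $h$-point set with $\mu<f_{d-i}(h)$. As $m(h-1)<|E|/2$, more than half of $E$ is rich. Hence there are $b\in B$ and an $h$-point set $A'\subseteq A$ such that $(a',b)$ is rich for every $a'\in A'$.

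Choose $a\in A'$ with $|A'\wedge a|\ge f_i(h)$, and consider the meets
$$(a',b')\wedge(a,b)=(a'\wedge a,\ b'\wedge b),\qquad a'\in A',\ b'\in E_{a'}.$$
The first component takes at least $f_i(h)$ values. For each $a'$, the second takes at least $f_{d-i}(h)$ values, because $(a',b)$ is rich. Since $(a,b)\in E$, the bound follows. ∎

**Proof of Theorem 1.** Clearly $f_1(n)=n$. Let $d\ge2$, assume the estimate in lower dimensions, and put $\gamma_i=1/\alpha_i+1/\alpha_{d-i}$. By (3), $\alpha_d=\max_i(1+1/\gamma_i)$.

Apply Lemma 1 with a maximizing $i$ and $h=\lceil n^{1/(1+\gamma_i)}\rceil$. Both terms are $O_d(n^{\gamma_i/(1+\gamma_i)})=O_d(n^{1/\alpha_d})$.

Conversely, let $|M|=n$ and $m=\mu(M)$. Take $b,b'$ from Lemma 2, and put
$$E=\{a\in M:a\le b\vee b'\},\qquad S=\{j:b_j\ge b'_j\}.$$
Each $a\in E$ agrees with $a\wedge b$ on $S$ and with $a\wedge b'$ off $S$. So the projections of $E$ to $S$ and to its complement each have at most $m$ points.

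If $S$ or its complement is empty, then $m\ge|E|\ge\varepsilon_dn$. Otherwise, Lemma 3 with $i=|S|$ and the induction hypothesis give $m=\Omega_d((n/m)^{\gamma_i})$, that is, $n=O_d(m^{1+1/\gamma_i})$. In both cases $n=O_d(m^{\alpha_d})$.

Finally, by induction,
$$\frac{\alpha_i\alpha_{d-i}}{\alpha_i+\alpha_{d-i}}\le\frac{\alpha_i+\alpha_{d-i}}4\le1-\frac1{4i}-\frac1{4(d-i)}\le1-\frac1d.$$
Equality holds exactly when $i=d/2$ and $i$ is a power of two. Since $f_d$ is nonincreasing in $d$, the sequence $\alpha_d$ is nondecreasing. Comparison with the largest power of two not exceeding $d$ gives $\alpha_d>2-2/d$. ∎

## B Intermediate Results for Theorems 2(a) and 4(b)

By Theorem 1, for $s\ge s_0(d)$ there is $M\subset\mathbb N^d$ with $n=|M|\asymp_d s^{\alpha_d}$ and $2^d\mu(M)+1\le s$. Let $L=8n\sqrt{d/\lambda}$. For $a,b\in M$, define an input $x(a)$ and a parameter $\Theta(b)$ by
$$x(a)_j=L^{-2a_j},\qquad \theta_j(b)=L^{-2b_j-1}. \tag{4}$$
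We index rows and columns by $M$, and write $e_b$ for the standard basis vectors.

**Lemma 4.** *For each $b\in M$, we have $\Theta(b)\in\mathcal P_s$, and there is $J\succeq0$ with $Je_b=e_b$ and $\|K_{\Theta(b)}-J\|_2\le\lambda/(8n)$.*

*Proof.* Put $a$ and $a'$ in the same cluster if $a\wedge(b+\mathbf 1)=a'\wedge(b+\mathbf 1)$. Each value of $a\wedge b$ corresponds to at most $2^d$ clusters, so there are at most $2^d\mu(M)$ clusters. The point $b$ is alone in its cluster. Let $J$ have entry $1$ within clusters and $0$ elsewhere.

Within a cluster, $|x(a)_j-x(a')_j|\le\theta_j/L$ for all $j$, so the kernel is at least $1-d/(2L^2)$. Across clusters, some $j$ has $a_j\ne a'_j$ and $\min(a_j,a'_j)\le b_j$. Then $|x(a)_j-x(a')_j|\ge L\theta_j/2$, so the kernel is at most $e^{-L^2/8}\le8/L^2$.

Every entry of $K_{\Theta(b)}-J$ is therefore at most $8d/L^2=\lambda/(8n^2)$ in absolute value, which gives the norm bound. All but $\mathrm{rank}\,J$ eigenvalues of $K_{\Theta(b)}$ are at most $\lambda/(8n)$. Hence $s_\lambda(\Theta(b))\le2^d\mu(M)+1\le s$. ∎

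**Lemma 5.** *A fixed basis that is $\lambda$-accurate on $\mathcal P_s$ has size $m\ge n/2$.*

*Proof.* Let $P$ be the orthogonal projector onto the complement of the range of $\Phi$. For each $b$, Lemma 4 gives
$$\|Pe_b\|=\|P(J-K'_{\Theta(b)})e_b\|\le\lambda+\lambda/(8n)\le9/16.$$
Hence $n-m\le\mathrm{tr}\,P=\sum_b\|Pe_b\|^2\le n/2$. ∎

For inducing inputs, $K-K'$ is the Gram matrix of the functions $k_\Theta(\cdot,x_u)$ after projection onto the subspace of $\mathcal H_\Theta$ that vanishes on $Z$. Thus $K-K'\succeq0$ and
$$(K-K')_{uu}=\sup\{g(x_u)^2:\ \|g\|_{\mathcal H_\Theta}\le1,\ g|_Z=0\}. \tag{5}$$

**Lemma 6.** *An inducing set $Z\subset\mathbb R^d$ that is $\lambda$-accurate on $\mathcal P_s$ has $|Z|\ge n$.*

*Proof.* The $n$ open boxes $\prod_j(\frac12x(b)_j,\frac32x(b)_j)$ are disjoint, since $L^2\ge3$. If $|Z|<n$, the box of some $b$ misses $Z$.

Use the coordinates $t=\Theta(b)^{-1/2}(x-x(b))$. In these coordinates, each $z\in Z$ has an index $j(z)$ with $|z_{j(z)}|\ge L/2\ge4n$. Define
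$$g(t)=e^{-\|t\|^2/2}\prod_{z\in Z}\Big(1-\frac{t_{j(z)}}{z_{j(z)}}\Big)=e^{-\|t\|^2/2}\sum_\beta c_\beta t^\beta.$$
This function vanishes on $Z$ and equals $1$ at $x(b)$.

The expansion $e^{t^\top t'}=\sum_\beta t^\beta t'^\beta/\beta!$ shows that $\|g\|^2\le\sum_\beta\beta!\,c_\beta^2$ in $\mathcal H_{\Theta(b)}$. The coefficients of degree $r$ have absolute sum at most $\binom{|Z|}r(4n)^{-r}\le4^{-r}/r!$, and $\beta!\le r!$ for each of them. Therefore
$$\|g\|^2\le\sum_{r\ge0}16^{-r}/r!=e^{1/16}.$$
By (5), the error at $\Theta(b)$ is at least $e^{-1/16}>\lambda$, a contradiction. ∎

Lemmas 5 and 6 prove Theorem 2(a).

**Lemma 7.** *A summary as in Theorem 4(b) determines $y$, and hence has at least $n$ bits.*

*Proof.* With $J$ in place of $K_{\Theta(b)}$, coordinate $b$ of the mean in (1) equals $y_b/(1+\sigma^2)$. As in the proof of Theorem 4(a), restoring $K_{\Theta(b)}$ changes it by at most $\frac{\lambda}{8n}\cdot\frac{\sqrt n}{\sigma^2}\le\frac18$. The true mean thus has sign $y_b$ and absolute value at least $3/8$. An estimate within $1/4$ reveals $y_b$. ∎

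**Proof of Proposition 1.** For an input $b$, set $\theta_j=1/L$ where $b_j=1$ and $\theta_j=L$ elsewhere. Cluster the inputs by their restriction to the support of $b$. There are at most $2^r$ clusters, and $b$ is alone in its own. The kernel is at least $1-d/(2L^2)$ within clusters and at most $e^{-L^2/2}$ across them. The conclusion of Lemma 4 follows as before, and the proof of Lemma 5 applies unchanged. ∎

## C Intermediate Results for Theorem 2(b)

Translate the inputs so that each coordinate has minimum $0$. For a *level* $l\in\mathbb Z^d$, consider the grid with cells
$$\prod_j\big[2^{-l_j}i_j,\ 2^{-l_j}(i_j+1)\big),\qquad i\in\mathbb Z^d.$$
Let $N(l)$ be the number of cells that contain an input. The level $l(\Theta)$ is defined by $2^{-l_j}\le\theta_j<2^{1-l_j}$.

**Lemma 8.** *There is an integer $N=O_d(s)$ such that $N(l(\Theta))\le N$ for all $\Theta\in\mathcal P_s$.*

*Proof.* Choose an integer $r=r(d)\ge2$ with $\sum_{v\in\mathbb Z^d\setminus\{0\}}e^{-r^2\|v\|^2/32}\le\frac12$. Some residue class of cell indices modulo $r$ contains at least $N(l(\Theta))/r^d$ occupied cells. Pick one input from each.

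If two of these cells have indices differing by $rv$, their inputs differ by at least $r|v_j|\theta_j/4$ in coordinate $j$. By diagonal dominance, the Gram matrix of the chosen inputs is at least $I/2$. By interlacing, $K_\Theta$ has at least $N(l(\Theta))/r^d$ eigenvalues of size at least $\frac12$. Each contributes at least $\frac12$ to $s_\lambda(\Theta)$. Take $N=\lceil2r^ds\rceil$. ∎

Call a level $l$ *admissible* if $N(l)\le N$. We identify a function with its vector of values at the inputs. Let $W\subseteq\mathbb R^n$ be the span of the cell indicators of all admissible levels.

**Lemma 9.** $\dim W=O_d\big(N^{\alpha_d}(2+\log_2n)^{2d}\big)$.

*Proof.* We use the heavy–light decomposition [16]. Fix a coordinate $j$, and partition the index set $[n]$ by the value of $\lfloor2^tx_{u,j}\rfloor$, for $t\in\mathbb Z$. This partition is trivial for very negative $t$. From $t-1$ to $t$, each part splits into at most two.

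When a part splits, call its smaller piece a *light set born at $t$*, breaking ties arbitrarily. Also call $[n]$ a light set born at $-\infty$. List the light sets in order of birth as $U_{j,1},U_{j,2},\dots$. They have three properties.

1. A light set born by time $t$ is a union of parts at time $t$.
2. The indicator of each part at time $t$ lies in the span of the indicators of light sets born by time $t$. This follows by induction, since the larger piece of a split is its parent minus the light piece.
3. Each index lies in at most $1+\log_2n$ light sets, since these are nested and each is at most half as large as the one before.

For a tuple $a$, put $U_a=\bigcap_jU_{j,a_j}$. Let $M$ be the set of tuples $a$ such that $U_a\neq\emptyset$ and, for some admissible $l$, each $U_{j,a_j}$ is born by time $l_j$. Multiplying out property 2 over the coordinates shows that $W$ lies in the span of the indicators of the sets $U_a$, $a\in M$. So $\dim W\le|M|$.

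Fix $b\in M$ and an admissible $l$ that witnesses this. Assign each $a\in M$ to a cell of level $l$ that contains an input indexed by $U_a$. If $a_j<b_j$, then $U_{j,a_j}$ is born by time $l_j$. By property 1, it then contains every index in the assigned cell.

Given the cell, property 3 thus leaves at most $2+\log_2n$ possibilities for $\min(a_j,b_j)$, counting $b_j$ itself. Hence
$$\mu(M)\le N(2+\log_2n)^d.$$
Theorem 1 gives $|M|=O_d(\mu(M)^{\alpha_d})$, and $\alpha_d<2$. ∎

We next expand on each cell, as in the fast Gauss transform [17]. Set
$$\eta=\frac{\xi}{16dn^2},\qquad R=\sqrt{2\log(2d/\eta^2)},\qquad q=\lceil e^2dR+\log(1/\eta)\rceil. \tag{6}$$
The box $D_\Theta=\{\omega:|\omega_j|\theta_j\le R\text{ for all }j\}$ has probability at least $1-\eta^2$ under $\mathbf N(0,\Theta^{-1})$.

Let $V\subseteq\mathbb R^n$ be spanned by the pointwise products of elements of $W$ with polynomials of degree less than $q$. Its dimension $m$ is at most $n$, and
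$$m\le q^d\dim W=O_d\big(s^{\alpha_d}\log^{3d}(n/\xi)\big).$$

**Lemma 10.** *Let $\Theta\in\mathcal P_s$. For $\omega\in D_\Theta$, the functions $\cos(\omega^\top x)$ and $\sin(\omega^\top x)$ are within $\eta$ of $V$ in the maximum norm. Every $g$ with $\|g\|_{\mathcal H_\Theta}\le1$ is within $2\eta$ of $V$ in that norm.*

*Proof.* On a cell of level $l(\Theta)$ with corner $x_0$, we have $|\omega^\top(x-x_0)|\le dR$. The Taylor polynomial of $e^{\mathrm i\omega^\top x}$ at $x_0$ of degree $q-1$ therefore has error at most $(dR)^q/q!\le e^{-q}\le\eta$. The level is admissible by Lemma 8, which proves the first claim.

By (2), $g(x)=\mathbb E[\phi(\omega)e^{\mathrm i\omega^\top x}]$ for some $\phi$ with $\mathbb E|\phi|^2\le1$. Discarding $\omega\notin D_\Theta$ costs at most $\eta$, by Cauchy–Schwarz. Substituting the piecewise Taylor polynomials costs at most $\eta\,\mathbb E|\phi|\le\eta$. The real part of the result lies in $V$. ∎

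We also need *barycentric spanners* [18]. A bounded subset of an $m$-dimensional real space contains at most $m$ elements of which every element of the subset is a combination with coefficients in $[-2,2]$. To see this, choose from the subset a basis of its span whose absolute determinant is at least half the supremum, and apply Cramer's rule.

**Proof of Theorem 2(b).** *Inducing inputs.* Take a spanner of the $n$ evaluation functionals on $V$. This gives a set $Z$ of at most $m$ inputs with $\|v\|_\infty\le2m\max_Z|v|$ for all $v\in V$.

Let $\Theta\in\mathcal P_s$, and let $g$ have norm at most $1$ and vanish on $Z$. Its approximant from Lemma 10 is at most $2\eta$ in absolute value on $Z$. So $|g(x_u)|\le2\eta+4m\eta\le6n\eta$ for every $u$. By (5),
$$\|K-K'\|_2\le\mathrm{tr}(K-K')\le36n^3\eta^2\le\xi.$$

*Basis.* Let $G$ consist of the vectors $\cos_\omega=(\cos\omega^\top x_u)_u$ and $\sin_\omega=(\sin\omega^\top x_u)_u$, over all $\Theta\in\mathcal P_s$ and $\omega\in D_\Theta$. Choose at most $m$ vectors $v_i\in G$ whose orthogonal projections onto $V$ form a spanner of the projection of $G$. These are the columns of $\Phi$.

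For $v\in G$ there are $c_i\in[-2,2]$ with $v-\sum_ic_iv_i\perp V$. Each vector in $G$ is within Euclidean distance $\eta\sqrt n$ of $V$, so this difference has norm at most $(1+2m)\eta\sqrt n\le3n^{3/2}\eta$.

Let $P$ be the orthogonal projector onto the complement of the range of $\Phi$. By (2), $K=\mathbb E[\cos_\omega\cos_\omega^\top+\sin_\omega\sin_\omega^\top]$. Splitting the expectation according to whether $\omega\in D_\Theta$ gives
$$\|PK\|_2\le6n^2\eta+n\eta^2\le7n^2\eta.$$
The matrix $K'=(I-P)K(I-P)$ has the form $\Phi H_\Theta\Phi^\top$ with $H_\Theta\succeq0$. It satisfies $\|K-K'\|_2\le2\|PK\|_2\le\xi$. ∎

## D Intermediate Results for Theorem 3

### D.1 The Lower Bound

Let $t=\lfloor s/(10d^2)\rfloor$, $p=8d$ and $\delta=1/(32dt^2)$. Write $e_j$ for the coordinate vectors of $\mathbb R^d$. The locations are the points of the progressions
$$G_{j,a}=\{iL^{-2a}e_j:0\le i<p\},\qquad j\in[d],\ a\in[t],$$
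together with the *ruler*
$$\{ie_1:\ i\in\{0,1,\dots,t-1\}\cup\{t,2t,\dots,t^2\}\}.$$
The differences of the ruler include $ie_1$ for every integer $|i|\le t^2$. Similar difference sets are used for exact discretization in [19].

There are at most $dtp+2t\le s$ locations, so every Gram matrix has rank at most $s$. Repeat each location $1/\delta$ times, which gives $n=O_d(s^3)$.

For $b\in[t]^d$, define $\Theta(b)$ as in (4). In units of these length-scales, the ruler and each $G_{j,b_j}$ have spacing at least $L$, while $G_{j,a}$ has diameter at most $p/L$ for $a>b_j$. Fix $L$ so large that $e^{-L^2/2}\le\delta/2$ and $p^2/L^2\le\delta$.

Suppose $\mathcal F$ is $\lambda$-accurate. Fix $b$, let $w_\omega$ be the weights at $\Theta(b)$, and put $k'(h)=\sum_\omega w_\omega\cos(\omega^\top h)$. The matrix $K-K'$ consists of constant blocks of side $1/\delta$, so its entries are at most $\lambda\delta\le\delta/2$ in absolute value. Consequently:

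- $|k'(0)-1|\le\delta$;
- $|k'(x-x')|\le\delta$ for distinct $x,x'$ in the ruler, or in the same $G_{j,b_j}$;
- $k'(x-x')\ge1-\delta$ for $x,x'\in G_{j,a}$ with $a>b_j$.

Define
$$F_{j,a}(\omega)=\Big|\frac1p\sum_{x\in G_{j,a}}e^{\mathrm i\omega^\top x}\Big|^2\in[0,1].$$
The *type* of $\omega$ is the vector whose $j$-th entry is the largest $a\in[t]$ with $F_{j,a}(\omega)\le\frac12$, or $0$ if there is none. The type does not depend on $b$.

**Lemma 11.** *At $\Theta(b)$, the frequencies of type $b$ have total weight at least $\frac12$.*

*Proof.* The sum $\sum_\omega w_\omega F_{j,a}(\omega)$ is the average of $k'(x-x')$ over $x,x'\in G_{j,a}$. Hence
$$\sum_\omega w_\omega F_{j,b_j}(\omega)\le\frac1p+\delta,\qquad \sum_\omega w_\omega\big(1-F_{j,a}(\omega)\big)\le2\delta\quad(a>b_j).$$
If the type of $\omega$ is not $b$, then for some $j$ either $F_{j,b_j}(\omega)>\frac12$, or $F_{j,a}(\omega)\le\frac12$ for some $a>b_j$. By Markov's inequality, such frequencies have total weight at most
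$$d\big(2/p+2\delta+4(t-1)\delta\big)\le\tfrac14+4dt\delta\le\tfrac38.$$
The total weight of all frequencies is $k'(0)\ge\frac78$. ∎

**Lemma 12.** *At $\Theta(b)$, every weight is at most $4/t^2$.*

*Proof.* Let $A=[k'((i-i')e_1)]_{0\le i,i'<t^2}$. Because of the ruler, $A$ is entrywise within $\delta$ of the identity. So $\|A\|_2\le1+t^2\delta\le2$.

Since the weights are nonnegative, $A\succeq w_\omega[\cos(\omega_1(i-i'))]_{i,i'}$ for each $\omega$. The cosine matrix is positive semidefinite, with rank at most two and trace $t^2$. Its norm is therefore at least $t^2/2$, which gives $w_\omega t^2/2\le2$. ∎

By Lemmas 11 and 12, each of the $t^d$ types in $[t]^d$ contains at least $t^2/8$ frequencies. Hence $|\mathcal F|\ge t^{d+2}/8$, which proves Theorem 3(a).

### D.2 The Upper Bound

We return to the notation of Appendix C, with $\eta$ and $R$ as in (6).

**Lemma 13.** *There is a set of $O_d(N^d\log^d(n/\xi))$ admissible levels with the following property. For each $\Theta\in\mathcal P_s$ there is $\Theta'$, with $l(\Theta')$ in the set, such that $K_\Theta$ and $K_{\Theta'}$ differ entrywise by at most $d\eta$.*

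*Proof.* We treat each coordinate $j$ separately. If it is constant, set $\theta'_j=1$. Otherwise consider the gaps between its consecutive distinct values. Let $\Gamma$ consist of the $N$ largest gaps, counted with multiplicity, or of all gaps if there are fewer. Put
$$T_j=\bigcup_{g\in\Gamma}[\eta g,\ ng/\eta].$$
This set meets $O(N\log(n/\eta))$ intervals of the form $[2^{-l},2^{1-l})$. If $\theta_j\in T_j$, keep $\theta'_j=\theta_j$.

Suppose $\theta_j\notin T_j$. Then every gap in $\Gamma$ is either *large*, meaning $g>\theta_j/\eta$, or *small*, meaning $g<\eta\theta_j/n$. Large gaps separate occupied cells, so by Lemma 8 there are fewer than $N$ of them. If any gap lies outside $\Gamma$, it follows that the least gap in $\Gamma$ is small, and so are all gaps outside $\Gamma$.

If a large gap exists, let $\theta'_j=\eta g$ for the least large gap $g$. Then $\theta'_j>\theta_j$, so the grid in this coordinate is no finer than before. If none exists, let $\theta'_j=ng/\eta$ for the greatest gap $g$. Then all values lie in $[0,\eta\theta'_j]$, which is inside one grid interval. In both cases $\theta'_j\in T_j$, and the number of occupied cells does not increase.

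Under either length-scale, a pair of inputs separated by a large gap is at scaled distance at least $1/\eta$ in this coordinate. Every other pair is at scaled distance at most $\eta$. The $j$-th factor of the kernel therefore changes by at most $\eta$. All factors lie in $[0,1]$, so their product changes by at most $d\eta$. ∎

**Lemma 14.** *For each admissible level $l$ there are $O_d(N^2\log^d(n/\xi))$ frequencies which, with nonnegative weights, approximate $K_\Theta$ entrywise to within $3\eta$ for every $\Theta$ with $l(\Theta)=l$.*

*Proof.* Rescale so that the cells are unit cubes and $\theta_j\in[1,2)$. Each difference of inputs is $c+h$, where $h\in[-1,1]^d$ and $c$ is one of at most $N^2$ differences of corners of occupied cells.

Let $\pi_\Theta$ be the density of $\mathbf N(0,\Theta^{-1})$. On $D=[-R,R]^d\supseteq D_\Theta$, write
$$\pi_\Theta(\omega)e^{\mathrm i\omega^\top h}=\kappa e^{\psi(\omega)}.$$
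Here $0<\kappa\le1$, and $\psi$ is a quadratic polynomial with $\mathrm{Re}\,\psi\le0$ and $|\psi|\le3dR^2$. Truncate the exponential series after
$$r=\lceil3e^2dR^2+\log((2R)^d/\eta)\rceil=O_d(\log(n/\xi))$$
terms. This gives a polynomial of degree less than $2r$, with error at most $(3dR^2)^r/r!\le\eta/(2R)^d$ on $D$.

Consider the real and imaginary parts of $\omega^\beta e^{\mathrm i\omega^\top c}$, for $|\beta|<2r$ and all the differences $c$. The average over $D$ of this vector of functions lies in the convex hull of its values. By Carathéodory's theorem, there is a rule with at most $2N^2(2r)^d+1$ nodes $\omega_i\in D$ that integrates all these functions over $D$ exactly. Its weights $\nu_i$ are nonnegative and sum to $(2R)^d$. The rule does not depend on $\Theta$.

As in [7], set $w_i(\Theta)=\nu_i\pi_\Theta(\omega_i)$. Restricting the integral (2) to $D$ costs at most $\eta^2$. Passing to the polynomial costs at most $\eta$ in the integral and $\eta$ in the quadrature sum. The total error is at most $3\eta$. ∎

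**Proof of Theorem 3(b).** Let $\mathcal F$ be the union of the sets from Lemma 14 over the levels from Lemma 13. Its size is $O_d(N^{d+2}\log^{2d}(n/\xi))$, and $N=O_d(s)$. For $\Theta\in\mathcal P_s$, use the weights of the corresponding $\Theta'$, and give weight zero to all other frequencies. The entrywise error is at most $(d+3)\eta$, so the spectral error is at most $n(d+3)\eta\le\xi$. ∎
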